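\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sf}{\mathbb{S}^{2}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\err}{\operatorname{err}}
\newcommand{\detp}{{\det}^{+}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A consistency barrier on the sphere]{A sharp consistency barrier for monotone approximation of optimal transport on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, the smallest truncation error that a monotone scheme for optimal transport can have on any given, sufficiently fine point cloud on the sphere. We treat the squared geodesic and logarithmic costs, with Lipschitz densities and a positive target density. Over a fixed bounded family of smooth $c$-convex functions, the best worst-case error is of order $\rho^2$, where $\rho$ is the largest $r$ for which the cloud misses an ellipse with semi-axes $r$ and $r^2$. The lower bound holds for arbitrary stencils, and an explicit scheme attains it. It follows that no monotone scheme on $N$ points has truncation error $o(N^{-2/3})$. Standard structured grids are limited to $N^{-1/2}$, while $N^{-2/3}$ is attained by clouds that sample the edges of a coarse mesh. We also find the sharp dependence on the ellipticity of the test functions. All of these results concern truncation error, not the error of the discrete solution.
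\end{abstract}

\maketitle

This article concerns the accuracy with which the optimal transport equation on the sphere can be discretized. For densities $f_1,f_2$ on $\Sf$ and a cost $c(x,y)$, the optimal map is recovered from a potential $u$ that solves
\begin{equation}\label{eq:PDE}
\det W[u]=H(x,\nabla u),\qquad W[u]\equiv D^2_{\Sf}u+A(x,\nabla u)\ge 0 .
\end{equation}
The two costs of interest are $\frac12 d_{\Sf}(x,y)^2$, used in mesh generation, and $-\log\norm{x-y}$, used in reflector design.

Hamfeldt and Turnquist~\cite{HT1} adapted the theory of Barles and Souganidis~\cite{BS} to this equation. Their framework accepts any consistent monotone scheme, on any point cloud that has a fine triangulation with angles bounded away from $\pi$. The truncation error $\tau(h)$ of the scheme enters their algorithm directly, as the coefficient of a stabilizing term. Their implementation~\cite{HT2} uses $\tau(h)=\sqrt h$, where $h$ is the fill distance. On an evenly spread cloud of $N$ points this is $N^{-1/4}$. We ask how far this can be reduced by using all the freedom that the framework leaves in the scheme and in the cloud.

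More is known in the plane. On general clouds, Finlay and Oberman~\cite{FO} improved the $\bO(h^{1/2})$ approximation of second directional derivatives in~\cite{Froese} to $\bO(h^{2/3})$. Symmetric stencils and two-scale methods reach $\bO(h)$~\cite{FO,NN}. At uniformly convex functions, second order is available on Cartesian grids~\cite{BCM,BM}, and quadrature gives orders close to two~\cite{BH}. For linear uniformly elliptic operators, Ye and Tian~\cite{YT} construct positive meshfree stencils inside ellipses. In the other direction, monotone schemes are at most second order accurate~\cite{Oberman}, and their stencils on a lattice must widen as ellipticity is lost~\cite{MW,Kocan}.

We know of no earlier result that identifies the best truncation error on a given cloud, or the best cloud. There are three difficulties. (1)~A lower bound must cover nonlinear schemes with arbitrary stencils, on clouds with no lattice structure. (2)~Its test functions should satisfy the constraint in~\eqref{eq:PDE}, so that the bound does not depend on how the equation is extended to other functions. (3)~The gradient appears inside the determinant, and the usual upwind or Lax--Friedrichs treatments of it lose too much accuracy to give a matching scheme.

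In this article we show that the answer is set by the thin ellipses that the cloud misses. Let $\rho(\theta)$ be the largest $r$ for which some ellipse with semi-axes $r$ and $r\max\{r,\theta\}$ contains no node. Assume that the densities are Lipschitz, that $f_2>0$, and that $h$ and $\theta\ge0$ are small. Then the best truncation error of a monotone scheme, over the members of a fixed bounded family of smooth functions that satisfy $W\ge\theta^2I$, is comparable to $\rho(\theta)^2$. Computing this quantity gives the following orders.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c}
\text{Cloud with $N$ nodes} & W\ge0 & W\ge\theta^2I\\ \hline
\text{Standard structured grids} & N^{-1/2} & \min\{N^{-1/2},\,N^{-1}\theta^{-2}\}\\
\text{Random, with high probability} & (\log N/N)^{2/3} & \\
\text{Best possible} & N^{-2/3} & \min\{N^{-2/3},\,N^{-1}\theta^{-1}\}
\end{array}
\]
On each cloud a single scheme attains the bound for all $\theta$. For $C^4$ functions with a prescribed gradient bound, it is always at least first order in $h$, and it is second order wherever $W$ is uniformly positive. In terms of the mean spacing $N^{-1/2}$, the optimal order in the degenerate case is $4/3$. The clouds that attain it satisfy the grid hypothesis of~\cite{HT1}.

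\section{Background}

\subsection{The PDE operator}
Let $T(x,p)$ solve $\nabla_xc(x,T)=-p$. The coefficients in~\eqref{eq:PDE} are
\[
A(x,p)=D^2_{xx}c(x,T),\qquad H(x,p)=\abs{\det D^2_{xy}c(x,T)}\,f_1(x)/f_2(T).
\]
As in~\cite{HT1}, we refer to $W\ge0$ as the $c$-convexity condition and absorb it into the operator
\begin{equation}\label{eq:F}
F[\phi](x)=H(x,\nabla\phi(x))-\detp W[\phi](x).
\end{equation}
For a symmetric matrix with eigenvalues $\lambda_1\le\lambda_2$ we set $\detp W=\lambda_1\lambda_2$ if $\lambda_1\ge0$, and $\detp W=\lambda_1$ otherwise. This standard choice~\cite{BH} is locally Lipschitz. Our lower bounds hold for every function $\detp$ that equals $\det$ on positive semidefinite matrices.

\begin{hypothesis}[Conditions on the operator]\label{hyp}
There are constants $a_0>0$ and $\Lambda\ge1$ such that:
\begin{enumerate}
\item[(a)] $A$ and $H$ are continuous, bounded, and $\Lambda$-Lipschitz in $p$.
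\item[(b)] $A(x,0)=a_0I$ and $\norm{A(x,p)-A(x,p')}\le\Lambda(\norm p+\norm{p'})\norm{p-p'}$.
\end{enumerate}
\end{hypothesis}

For the squared geodesic and logarithmic costs, direct differentiation gives, respectively,
\[
A=\norm p\cot\norm p\;I+\bigl(1-\norm p\cot\norm p\bigr)\frac{p\otimes p}{\norm p^2},
\qquad
A=\bigl(\tfrac14-\norm p^2\bigr)I+2p\otimes p .
\]
Fix $R\ge1$, with $R<\pi$ for the geodesic cost. Both expressions are smooth and even on the ball $\norm p\le R$. We replace $p$ in $A$ and $H$ by its projection onto this ball. Hypothesis~\ref{hyp} then holds whenever $f_1,f_2$ are Lipschitz and $f_2>0$.

This cutoff does not change $F[\phi]$ when $\norm{\nabla\phi}\le R$. All test functions in our lower bounds have $\norm{\nabla\phi}<1$, so those bounds also apply without the cutoff.

Below, $C$ and $c_0$ denote large and small positive constants that may change from line to line. They never depend on the cloud, the scheme, or $\theta$.

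\subsection{Monotone schemes}
A point cloud is a finite set $\G^h\subset\Sf$ of $N$ nodes. Its fill distance is $h=\max_x d_{\Sf}(x,\G^h)$, and we assume $h\le1/4$. A scheme is a real-valued expression $F^h[u](x)=F^h(x,u(x)-u(\cdot))$, defined for $x\in\G^h$ and grid functions $u$. We write
\[
\err^h(\phi)=\max_{x\in\G^h}\abs{F^h[\phi](x)-F[\phi](x)} .
\]

\begin{definition}[Monotonicity]
A scheme is \emph{monotone} if it is non-decreasing in each difference $u(x)-u(x')$, $x'\in\G^h$.
\end{definition}

\begin{definition}[Truncation error~\cite{HT1}]\label{def:trunc}
A family of schemes with $h\to0$ has \emph{truncation error} $\tau(h)>0$ if $\limsup_{h\to0}\err^h(\phi)/\tau(h)<\infty$ for each $\phi\in C^\infty(\Sf)$.
\end{definition}

The lower bounds use monotonicity in only one way. If the maximum of $\phi_1-\phi_0$ over $\G^h$ is attained at $x$, then $F^h[\phi_1](x)\ge F^h[\phi_0](x)$. Hence
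\begin{equation}\label{eq:pair}
\err^h(\phi_0)+\err^h(\phi_1)\ge F[\phi_0](x)-F[\phi_1](x).
\end{equation}

\subsection{Anisotropic resolution}
A \emph{frame} is a pair $(x,\nu)$, where $\nu$ is a unit tangent vector at $x\in\Sf$. With $\nu^\perp=x\times\nu$, it determines normal coordinates $y\mapsto\exp_x(y_1\nu+y_2\nu^\perp)$. We identify the set of frames with $SO(3)$ and give it the invariant probability measure.

\begin{definition}[Anisotropic resolution]
Let $0<r\le1$, $0\le\theta\le1$ and $\omega=\max\{r,\theta\}$. The $(r,\theta)$-\emph{ellipse} of a frame is the set $\{y_1^2+y_2^2/\omega^2<r^2\}$ in its normal coordinates. It is \emph{empty} if it contains no node. We let $\rho(\theta)$ be the supremum of those $r$ for which some $(r,\theta)$-ellipse is empty.
\end{definition}

\begin{lemma}[Properties of the resolution]\label{lem:rho}
The function $\rho$ is non-increasing. The supremum is attained by an ellipse with a node on its boundary. Moreover, for $b\ge1$:
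\begin{enumerate}
\item[(a)] $h\le\rho(\theta)\le\min\{\sqrt h,\,h/\theta\}$.
\item[(b)] $\rho(\theta/b)\le b\rho(\theta)$.
\item[(c)] If $\theta\le b\rho(0)$, then $\rho(0)\le b\rho(\theta)$.
\item[(d)] The frames whose $(r,\theta)$-ellipse is not empty have measure at most $Nr^2\omega/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ellipses grow with $r$ and $\theta$. Each lies between the concentric balls of radii $r\omega$ and $r$, which gives (a). Emptiness is a closed condition on $r$ and the frame, so the supremum is attained. Since $\rho<1$, an extremal ellipse with no node on its boundary could be enlarged.

An $(r,\theta/b)$-ellipse contains the $(r/b,\theta)$-ellipse of the same frame. So does an $(r,0)$-ellipse when $\theta\le br$. This proves (b) and (c).

Finally, an ellipse has area at most $\pi r^2\omega$. A random rotation of it therefore contains a given node with probability at most $r^2\omega/4$.
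\end{proof}

\section{Lower Bounds}

\subsection{The bound on a given cloud}
Our first result places no restriction on the form of the scheme or the width of its stencil.

\begin{theorem}[Consistency barrier]\label{thm:lower}
Under Hypothesis~\ref{hyp}, there exist $c_0,h_0,\theta_0>0$ and a bounded set $\B\subset C^\infty(\Sf)$, whose members satisfy $\norm{\nabla\phi}<1$, with the following property. For every cloud with $h\le h_0$, every $\theta\in[0,\theta_0]$ and every monotone scheme, some $\phi\in\B$ satisfies
\[
W[\phi]\ge\theta^2I\ \text{ on }\Sf,\qquad \err^h(\phi)\ge c_0\,\rho(\theta)^2 .
\]
\end{theorem}

We will apply~\eqref{eq:pair} to a nearly degenerate function and a perturbation of it. The perturbation is strictly convex in the degenerate direction at a node, but it is positive only inside an empty ellipse. Three lemmas prepare the proof.

Consider an empty ellipse with semi-axes $r\le1/2$ and $r\omega$, and with a node $x$ on its boundary. Reflect its normal coordinates $y$, if necessary, so that both coordinates $y_1^*,y_2^*$ of $x$ are non-positive. Introduce the sheared coordinates
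\begin{equation}\label{eq:w}
w_1=\tfrac32(y_1-y_1^*),\qquad w_2=\tfrac32\bigl(y_2-y_2^*-\omega(y_1-y_1^*)\bigr).
\end{equation}
This affine map and its inverse have bounded coefficients. On $\abs w\le1/2$ the metric is therefore uniformly smooth and comparable to the Euclidean metric. Its Christoffel symbols are $\bO(\abs y)=\bO(r+\abs w)$.

Fix a smooth function $\chi\ge0$ that equals $1$ for $\abs w\le1/4$ and vanishes for $\abs w\ge1/2$. For $\beta\in[0,1]$ and $\gamma\in(0,1/2]$, set $\psi=\chi q$, where
\begin{equation}\label{eq:q}
q(w)=\gamma^2r^3\Bigl(w_1+\frac{\beta w_2}{\omega}\Bigr)+2\gamma(1-\gamma)r^2w_1^2+(1-2\gamma)rw_1^3-2w_1^4-\frac{12r^2}{\omega^2}w_2^2 .
\end{equation}
Since $r\le\omega\le1$, all such functions $\psi$ lie in one bounded subset of $C^\infty(\Sf)$.

\begin{lemma}[Sign of the perturbation]\label{lem:hidden}
There is $\beta\in[0,1]$ such that, for every $\gamma\in(0,1/2]$, we have $\psi(x)=0$ and $\psi\le0$ on $\G^h$.
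\end{lemma}

\begin{proof}
Put $s=w_1/r$, $t=w_2/(r\omega)$ and $z=\frac23(s,s+t)$. The ellipse is the disk $\abs{z-n}<1$, where $n=-(y_1^*/r,\,y_2^*/(r\omega))$ is a unit vector with non-negative entries. Every node in the chart thus satisfies
\[
\tfrac43\bigl((n_1+n_2)s+n_2t\bigr)=2n\cdot z\le\abs z^2\le\tfrac43(s^2+t^2).
\]
Take $\beta=n_2/(n_1+n_2)$. Because $n_1+n_2\ge1$, these nodes satisfy
\[
l\equiv s+\beta t-s^2\le t^2 .
\]

We claim that this implies $l(\gamma+s)^2\le10t^2$. We may assume $l>0$. Then $s^2<\abs s+\abs t$, so $s^2\le1+2\abs t$ and $(\gamma+s)^2\le4+4\abs t$. The claim now follows from $l\le t^2$ if $\abs t\le1$, and from $l\le\frac14+\abs t$ if $\abs t\ge1$.

Expanding the products verifies the identity
\[
r^{-4}q=\bigl[l(\gamma+s)^2-10t^2\bigr]-\bigl[s^4+\beta s^2t+t^2\bigr]-\bigl[\gamma^2s^2+2\beta\gamma st+t^2\bigr].
\]
The first bracket is non-positive at the nodes. The other two are non-negative everywhere.
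\end{proof}

\begin{lemma}[Change in the operator]\label{lem:gap}
For each $M\ge1$ there are $\gamma\in(0,1/2]$ and $c_0>0$, depending only on $M$ and $\Lambda$, with the following property. Suppose that $W=W[\phi](x)$ is positive semidefinite and that its components in the coordinates~\eqref{eq:w} satisfy
\[
M^{-1}\le W_{22}\le M,\qquad W_{11}\le\gamma^2\omega^2 .
\]
Then for $0<\eta\le\gamma^2$, the matrix $W[\phi+\eta\psi](x)$ is positive definite and
\[
F[\phi](x)-F[\phi+\eta\psi](x)\ge c_0\eta r^2 .
\]
\end{lemma}

\begin{proof}
The constants $C$ and the implied constants in this proof do not depend on $\gamma$. By~\eqref{eq:q}, $\norm{\nabla\psi(x)}\le C\gamma^2r^2$. Hence $W[\phi+\eta\psi](x)=W+\eta B$, where
\[
B_{11}=4\gamma r^2+\bO(\gamma^2r^2),\qquad B_{12}=\bO(\gamma^2r^2),\qquad B_{22}=\bO(r^2/\omega^2).
\]
For small $\gamma$ we have $B_{11}\ge2\gamma r^2$ and $W_{22}+\eta B_{22}\ge1/(2M)$. Also $\abs{W_{12}}\le\sqrt M$. The determinant of the matrix of components therefore increases by
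\[
\eta\bigl[(W_{22}+\eta B_{22})B_{11}+W_{11}B_{22}-2W_{12}B_{12}-\eta B_{12}^2\bigr]\ge\eta r^2\bigl(\gamma/M-C\gamma^2\bigr).
\]
This is positive for small $\gamma$, so $W+\eta B$ is positive definite. The intrinsic determinant differs from this one by a metric factor that is bounded above and below. The term $H$ changes by at most $C\eta\gamma^2r^2$. A sufficiently small $\gamma$ gives the result.
\end{proof}

The function to be perturbed is constructed in Appendix~\ref{app:base}.

\begin{lemma}[A degenerate potential]\label{lem:base}
There is $\theta_1>0$ such that for every frame $(x,\nu)$ and $\theta\in[0,\theta_1]$ one can find a function $\Phi_\theta$, in a fixed bounded subset of $C^\infty(\Sf)$, for which:
\begin{enumerate}
\item[(a)] $\nabla\Phi_\theta(x)=0$ and $\norm{\nabla\Phi_\theta}\le1/2$.
\item[(b)] $W[\Phi_0](x)=\frac{a_0}{50}\,\nu^\perp\otimes\nu^\perp$, and $W[\Phi_0]\ge c_0\,d_{\Sf}(x,\cdot)^2I$ on $\Sf$.
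\item[(c)] $W[\Phi_\theta]\ge\frac12W[\Phi_0]+\theta^2I$ on $\Sf$, and $W[\Phi_\theta](x)\le W[\Phi_0](x)+2\theta^2I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first fix the constants. In any chart~\eqref{eq:w}, apply Lemma~\ref{lem:base} with $\nu$ parallel to $\partial/\partial w_1$. The components of $W[\Phi_\theta](x)$ then satisfy $M^{-1}\le W_{22}\le M$ and $W_{11}\le M\theta^2$, for some $M$ independent of the chart. Take $\gamma$ from Lemma~\ref{lem:gap}. Set $b=\sqrt M/\gamma$ and $\theta_0=\min\{\theta_1,1/b\}$.

Now use the chart of an extremal ellipse with $r=\rho(b\theta)$ and $\omega=\max\{r,b\theta\}$. Then $W_{11}\le\gamma^2\omega^2$. Define
\[
\phi_0=\Phi_\theta,\qquad \phi_1=\Phi_\theta+\eta\psi,\qquad 0<\eta\le\gamma^2 .
\]
By~\eqref{eq:pair} and Lemmas~\ref{lem:hidden}, \ref{lem:gap} and~\ref{lem:rho}(b),
\[
\err^h(\phi_0)+\err^h(\phi_1)\ge c_0\eta r^2\ge c_0\eta\,b^{-2}\rho(\theta)^2 .
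\]
Both functions lie in a fixed bounded set, and their gradients are less than $1$ for small $\eta$. We know that $W[\phi_0]\ge\theta^2I$. It remains to prove the same for $\phi_1$, with $\eta$ independent of the cloud.

Near $w=0$, the components of $W[\Phi_0]$ satisfy $W_{11}\ge0$, $\abs{W_{12}}\le C\abs w$ and $W_{22}\ge c_0$. So $W[\Phi_0](\xi,\xi)\ge c_0\xi_2^2-C\abs w^2\abs\xi^2$ there. Combining this with the lower bound in Lemma~\ref{lem:base}(b) gives
\begin{equation}\label{eq:room}
W[\Phi_0](\xi,\xi)\ge c_0\bigl(\xi_2^2+\abs w^2\abs\xi^2\bigr),\qquad\abs w\le1/2 .
\end{equation}

On $\abs w\le1/4$ we have $\psi=q$, $\norm{\nabla q}\le C(r^2+\abs w)$ and $\norm{\nabla\Phi_\theta}\le C\abs w$. Hypothesis~\ref{hyp}(b) and the bound on the Christoffel symbols yield
\[
W[\phi_1]_{ij}-W[\phi_0]_{ij}=\eta\Bigl(\partial_{ij}q+\bO\bigl(r^3+r\abs w+\abs w^2\bigr)\Bigr).
\]
Here $\partial_{11}q\ge2\gamma r^2-C(r\abs w+\abs w^2)$, $\partial_{12}q=0$ and $\partial_{22}q\ge-24$. Since $r\le\sqrt{h_0}$, a small $h_0$ ensures $Cr^3\le\gamma r^2$. We also have $Cr\abs w\le\gamma r^2+C^2\abs w^2/\gamma$. Consequently
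\[
\bigl(W[\phi_1]-W[\phi_0]\bigr)(\xi,\xi)\ge-C\eta\bigl(\xi_2^2+\abs w^2\abs\xi^2\bigr).
\]
The same inequality holds for $1/4\le\abs w\le1/2$, because $\psi$ is bounded in $C^2$. Elsewhere $\psi=0$. By~\eqref{eq:room} and Lemma~\ref{lem:base}(c), a small fixed $\eta$ gives $W[\phi_1]\ge\theta^2I$ on $\Sf$.
\end{proof}

\begin{remark}
The framework of~\cite{HT1} discretizes $\max\{F[u],\norm{\nabla u}-R\}$. At the node $x$, our two functions have gradient $\bO(r^2)$ and $\det W=\bO(\theta^2+r^2)$. When $H\ge0$ and $h_0,\theta_0$ are small, the maximum equals $F$ there. Theorem~\ref{thm:lower} therefore holds for that operator too.
\end{remark}

\subsection{The size of the stencil}
The same test functions give a version of the wide stencil phenomenon of~\cite{MW,Kocan}. We enlarge $\B$ to include the functions used in its proof.

\begin{theorem}[Number of neighbors]\label{thm:stencil}
Assume Hypothesis~\ref{hyp}. If a monotone scheme uses at most $k\ge1$ other nodes at some node $x$, then $\err^h(\phi)\ge c_0k^{-2}$ for some $\phi\in\B$ with $W[\phi]\ge0$.
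\end{theorem}

\begin{proof}
In normal coordinates $w$ at $x$, draw the lines through the origin and the neighbors in $\abs w\le1/2$. They leave an angular gap of at least $\pi/k$. Let the $w_1$-axis bisect it, so that $\abs{w_2}\ge\abs{w_1}/k$ at these neighbors.

Put $r=\omega=\min\{1/k,\sqrt{h_0}\}$ and keep only the quadratic terms of~\eqref{eq:q}. Then $q=2\gamma(1-\gamma)r^2w_1^2-12w_2^2$, and $\psi=\chi q$ is non-positive on the stencil. This is all that~\eqref{eq:pair} needs. The bounds on $q$ and on the chart used in Lemma~\ref{lem:gap} and Theorem~\ref{thm:lower} remain true, so those proofs apply with $\theta=0$.
\end{proof}

\subsection{Individual test functions}
The function in Theorem~\ref{thm:lower} depends on the cloud. Definition~\ref{def:trunc} asks for less, since its constant may depend arbitrarily on $\phi$. A category argument shows that the barrier $N^{-2/3}$ holds under this definition as well.

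\begin{theorem}[Barrier for the truncation error]\label{thm:baire}
Assume Hypothesis~\ref{hyp}. Consider any monotone schemes on any clouds with $h\to0$, and let $N(h)$ be the number of nodes. If the schemes have truncation error $\tau(h)$, then
\[
\liminf_{h\to0}N(h)^{2/3}\tau(h)>0 .
\]
It is enough that Definition~\ref{def:trunc} hold for functions with $\norm{\nabla\phi}<1$.
\end{theorem}

\begin{proof}
Suppose that $N_k^{2/3}\tau_k\to0$ along a sequence $h_k\to0$. Let $\mathcal U\subset C^\infty(\Sf)$ consist of the functions for which $\norm{\nabla\phi}<1$ and $\operatorname{tr}W[\phi]>0$ everywhere, and for which $\lambda_1(W[\phi])$ takes both signs. This set is open. It is non-empty, since it contains $x'\mapsto\Phi_0(x')+t\,x\cdot x'$ for small $t>0$. The sets
\[
S_j=\{\phi\in\mathcal U:\ \err^{h_k}(\phi)\le j\tau_k\text{ for all }k\ge j\}
\]
cover $\mathcal U$. By Baire's theorem, some $S_j$ is dense in a non-empty open set $\mathcal U'\subset\mathcal U$.

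Fix $\bar\phi\in\mathcal U'$. As $\Sf$ is connected, there is a frame $(\bar x,\bar\nu)$ with $W[\bar\phi](\bar x)=\lambda\,\bar\nu^\perp\otimes\bar\nu^\perp$ and $\lambda>0$. In the normal coordinates of any frame $(x,\nu)$, define
\[
\phi_{x,\nu}=\bar\phi+\tfrac12\chi(y)\,y^T\bigl(\lambda\,\nu^\perp\otimes\nu^\perp-W[\bar\phi](x)\bigr)y .
\]
Then $W[\phi_{x,\nu}](x)=\lambda\,\nu^\perp\otimes\nu^\perp$, and $\phi_{x,\nu}\to\bar\phi$ in $C^\infty$ as $(x,\nu)\to(\bar x,\bar\nu)$. The functions $\psi$ form a bounded set. So there are $\eta_0>0$ and a neighborhood $\mathcal N$ of $(\bar x,\bar\nu)$ such that $\phi_{x,\nu}+\eta\psi\in\mathcal U'$ for all $\psi$, all $(x,\nu)\in\mathcal N$ and all $\eta\in[0,\eta_0]$.

Choose a neighborhood $\mathcal N'$ with closure inside $\mathcal N$, and let $\mu>0$ be its measure. By Lemma~\ref{lem:rho}(d), some frame in $\mathcal N'$ has an empty $(r,0)$-ellipse with $r^3=\mu/N_k$. Increase $r$ until the boundary meets a node $x$. At that point $r\le\sqrt{h_k}$. In the chart~\eqref{eq:w} we have $\omega=r$, so one of the unit vectors $\nu$ parallel to $\partial/\partial w_1$ gives a frame $(x,\nu)$ within $\bO(r)$ of the frame of the ellipse. For large $k$ it lies in $\mathcal N$.

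Lemma~\ref{lem:gap} applies to $\phi_{x,\nu}$, with $W_{11}=0$ and with $M$ depending only on $\lambda$. Let $\eta=\min\{\eta_0,\gamma^2\}$ and
\[
\phi_1=\phi_{x,\nu}+\eta\psi,\qquad \phi_0(x')=\phi_{x,\nu}(x')+t(1-x\cdot x').
\]
For small $t>0$, both functions belong to $\mathcal U'$ and have $W>0$ at $x$. Moreover $\phi_1-\phi_0$ has a strict maximum over $\G^{h_k}$ at $x$, and $F[\phi_0](x)-F[\phi_1](x)>c_0\eta r^2/2$.

These conditions are open, so they persist when $\phi_0,\phi_1$ are replaced by sufficiently close members of $S_j$. Now~\eqref{eq:pair} gives $2j\tau_k\ge\frac12c_0\eta(\mu/N_k)^{2/3}$ for all large $k$, a contradiction.
\end{proof}

\section{An Optimal Scheme}

We next build a scheme that attains the bound of Theorem~\ref{thm:lower}. It draws on three known devices: writing the determinant through a family of linear operators~\cite{FJ,BM}, fitting positive stencils to ellipses~\cite{YT}, and computing first and second derivatives on a common stencil~\cite{BBM}. To reach the optimal order, we size each stencil by $\rho(\theta)$ and make a small change to the nonlinearity.

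\subsection{Stencils}
Let $\mathcal I=\{-2,\dots,2\}^2\setminus\{0\}$.

\begin{lemma}[Positive weights]\label{lem:weights}
There are $\epsilon_*\in(0,1/2)$ and $C_*\ge1$ with the following property. If $\abs{\xi_e-e}\le\epsilon_*$ for all $e\in\mathcal I$, then there exist $\alpha_e\in[1/50,1]$ and $\zeta_e\in\R^2$ with $\abs{\zeta_e}\le C_*$ such that every polynomial $Q$ of degree at most three satisfies
\[
\sum_e\alpha_e\bigl(Q(\xi_e)-Q(0)\bigr)=\Delta Q(0),\qquad
\sum_e\zeta_e\bigl(Q(\xi_e)-Q(0)\bigr)=\nabla Q(0).
\]
\end{lemma}

\begin{proof}
Let $V$ be the $9\times24$ matrix of values at the points $\xi_e$ of the non-constant monomials of degree at most three. The conditions are three linear systems $V\alpha=v_0$, $V\zeta^{(1)}=v_1$, $V\zeta^{(2)}=v_2$ with fixed right-hand sides.

When $\xi_e=e$, the matrix $V$ has rank nine, since a cubic that vanishes on a $5\times5$ grid is zero. In that case $\alpha^0_e=1/25$ solves the first system, by symmetry and because $\sum_ee_1^2=50$. Near this configuration the right inverse $V^\dagger=V^T(VV^T)^{-1}$ is continuous. Take $\alpha=\alpha^0+V^\dagger(v_0-V\alpha^0)$ and $\zeta^{(i)}=V^\dagger v_i$.
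\end{proof}

\begin{lemma}[Location of nodes]\label{lem:locate}
There is $C_0\ge1$ such that for every $\theta\in[\rho(0),1]$, every frame, and every $\bar y$ with $\abs{\bar y}\le1$, some node has normal coordinates satisfying
\[
\abs{y_1-\bar y_1}\le C_0\rho(\theta),\qquad\abs{y_2-\bar y_2}\le C_0\theta\rho(\theta).
\]
\end{lemma}

\begin{proof}
Let $x'$ have coordinates $\bar y$, and choose a unit vector $\nu'$ at $x'$ with $dy_2(\nu')=0$. Put $r=2\rho(\theta)\le2\theta$. The $(r,\theta)$-ellipse of $(x',\nu')$ contains a node $\exp_{x'}(s\nu'+t\nu'^\perp)$, with $\abs s\le r$ and $\abs t\le2r\theta$. The coordinates $y$ have bounded first and second derivatives on this ellipse. Taylor's theorem gives $\abs{y_1-\bar y_1}\le Cr$ and $\abs{y_2-\bar y_2}\le C(\abs t+r^2)\le Cr\theta$.
\end{proof}

\subsection{Discrete formulation}
Define
\[
K=2C_0/\epsilon_*,\qquad\theta_{\min}=200\Lambda C_*K\rho(0).
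\]
We take $h$ small enough that $\theta_{\min}\le1$. Let $\Theta\subset[\theta_{\min},1]$ be a finite set that contains both endpoints and has gaps at most $h$. At each node $x$, let $\mathcal V$ be a finite set of unit tangent vectors with angular gaps at most $h$. To $\theta\in\Theta$ we associate
\begin{equation}\label{eq:ell}
\ell=K\rho(\theta),\qquad\sigma=100\Lambda C_*\ell,\qquad\text{so that }\ 100\,\ell\le\sigma\le\theta/2 .
\end{equation}

Fix $(\nu,\theta)\in\mathcal V\times\Theta$ and use the normal coordinates of $(x,\nu)$. By Lemma~\ref{lem:locate}, there are nodes $x_e$ with coordinates $\ell(\xi_{e,1},\theta\xi_{e,2})$ and $\abs{\xi_e-e}\le\epsilon_*$. With the weights of Lemma~\ref{lem:weights}, set
\begin{align*}
P_{\nu,\theta}[u]&=\frac1\ell\sum_e\Bigl(\zeta_{e,1}\nu+\frac{\zeta_{e,2}}{\theta}\nu^\perp\Bigr)\bigl(u(x_e)-u(x)\bigr),\\
m_{\nu,\theta}[u]&=\frac1{\ell^2}\sum_e\alpha_e\bigl(u(x_e)-u(x)\bigr)+\bigl(A_{\nu\nu}+\theta^2A_{\nu^\perp\nu^\perp}\bigr)\bigl(x,P_{\nu,\theta}[u]\bigr).
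\end{align*}
These approximate $\nabla u$ and $W_{\nu\nu}+\theta^2W_{\nu^\perp\nu^\perp}$. To recover the determinant, we use the increasing functions
\[
g_\theta(m)=\begin{cases}\dfrac{m}{1+\theta^2},&m\le0,\\[8pt] \dfrac{m^2}{4\theta^2},&m\ge0,\end{cases}
\qquad
g^h_\theta(m)=\begin{cases}g_\theta(m),&m\le0,\\[4pt] \max\bigl\{g_\theta(m),\,\sigma m/\theta\bigr\},&m\ge0.\end{cases}
\]
The function $g^h_\theta$ has slope at least $\sigma/\theta$ everywhere. Completing the square shows that
\begin{equation}\label{eq:gh}
0\le g^h_\theta-g_\theta\le\sigma^2 .
\end{equation}
The scheme is
\begin{equation}\label{eq:scheme}
F^h[u](x)=\max_{(\nu,\theta)\in\mathcal V\times\Theta}\Bigl\{H\bigl(x,P_{\nu,\theta}[u]\bigr)-g^h_\theta\bigl(m_{\nu,\theta}[u]\bigr)\Bigr\}.
\end{equation}
It is continuous in $u$ and uses only nodes within distance $C\rho(0)$ of $x$.

\subsection{Monotonicity and consistency}

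\begin{lemma}[Monotonicity]\label{lem:mono}
The scheme~\eqref{eq:scheme} is monotone.
\end{lemma}

\begin{proof}
Increase one difference $u(x_e)-u(x)$ by $t>0$. Then $P_{\nu,\theta}$ moves by at most $tC_*/(\ell\theta)$, so $H$ increases by at most $t\sigma/(100\ell^2\theta)$. By~\eqref{eq:ell}, $m_{\nu,\theta}$ increases by at least
\[
\frac{t}{50\ell^2}-\frac{2t\sigma}{100\ell^2\theta}\ge\frac{t}{100\ell^2}.
\]
Thus $g^h_\theta(m_{\nu,\theta})$ increases by at least $t\sigma/(100\ell^2\theta)$, and no term of the maximum increases.
\end{proof}

\begin{theorem}[Optimal consistency]\label{thm:upper}
Assume Hypothesis~\ref{hyp} and let $h$ be sufficiently small. For $\phi\in C^4(\Sf)$ and a node $x$, let $\lambda_1$ be the least eigenvalue of $W[\phi](x)$ and put $\vartheta=\min\{1,\max\{\lambda_1,0\}^{1/2}\}$. Then the scheme~\eqref{eq:scheme} satisfies
\[
\abs{F^h[\phi](x)-F[\phi](x)}\le C\rho(\vartheta)^2\le C\min\{h,\,h^2/\vartheta^2\},
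\]
where $C$ depends only on the operator and on a bound for $\norm\phi_{C^4}$. In addition, $\err^h(\phi)\to0$ as $h\to0$ for every $\phi\in C^2(\Sf)$.
\end{theorem}

\begin{proof}
Write $W=W[\phi](x)$ and $M=\max\{1,\norm W\}$. For each pair $(\nu,\theta)$, put $m=m_{\nu,\theta}[\phi]$, $P=P_{\nu,\theta}[\phi]$ and $m^0=W_{\nu\nu}+\theta^2W_{\nu^\perp\nu^\perp}$. The stencils are exact on cubics and the Taylor remainder is $\bO(\ell^4)$. So $\norm{P-\nabla\phi(x)}\le C\ell^3/\theta\le C\ell^2$, and
\[
\abs{m-m^0}+\abs{H(x,P)-H(x,\nabla\phi(x))}\le C_1\ell^2 .
\]
Let $D_{\nu,\theta}=g^h_\theta(m)-H(x,P)+H(x,\nabla\phi(x))$. We must show that $\min D_{\nu,\theta}$ is within $C\rho(\vartheta)^2$ of $\detp W$.

\emph{Bound from below.} Every symmetric matrix $X$ satisfies
\[
g_\theta(X_{\nu\nu}+\theta^2X_{\nu^\perp\nu^\perp})\ge\detp X .
\]
Indeed, if $X\ge0$, the left side is at least $X_{\nu\nu}X_{\nu^\perp\nu^\perp}\ge\det X$. Otherwise we use that the argument of $g_\theta$ is at least $(1+\theta^2)\lambda_1(X)$. Taking $X=W-C_1\ell^2I$ gives $D_{\nu,\theta}\ge\detp W-C\ell^2$.

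Choose $b\ge1$ with $b^2\ge\max\{2C_1,16M+8\}$. If $\theta\ge\vartheta/b$, then $\ell\le Kb\rho(\vartheta)$ by Lemma~\ref{lem:rho}(b), and the last bound suffices. If $\theta<\vartheta/b$, then $\lambda_1\ge b^2\theta^2\ge2C_1\ell^2$. Hence $m\ge\lambda_1/2$ and
\[
D_{\nu,\theta}\ge\frac{\lambda_1^2}{16\theta^2}-\frac{\lambda_1}2\ge M\lambda_1\ge\det W .
\]

\emph{Bound from above.} Choose $\nu$ within angle $h$ of an eigenvector for $\lambda_1$. Put $l_1=W_{\nu\nu}$ and $l_2=W_{\nu^\perp\nu^\perp}$. Then $\lambda_1\le l_1\le l_2\le\lambda_2$ and $\abs{l_i-\lambda_i}\le2Mh^2$. Since $h\le\rho(\vartheta)$, it is enough to find $\theta$ with
\begin{equation}\label{eq:goal}
D_{\nu,\theta}\le\detp\operatorname{diag}(l_1,l_2)+C\rho(\vartheta)^2 .
\end{equation}
By~\eqref{eq:gh}, every $\theta$ satisfies $D_{\nu,\theta}\le g_\theta(m^0+C_1\ell^2)+C\ell^2$.

Suppose first that $l_1\le0$, so that $\vartheta=0$. Take $\theta=\theta_{\min}$ and $C_2=M+C_1$. Then $m^0+C_1\ell^2\le l_1+C_2\theta^2$. The slope of $g_\theta$ on $(-\infty,C_2\theta^2]$ is at most $C_2$. Therefore $D_{\nu,\theta}\le g_\theta(l_1)+C\theta^2\le l_1+C\rho(0)^2$, which is~\eqref{eq:goal}.

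Now suppose that $l_1>0$. Let $\theta_*=\sqrt{l_1/l_2}\in[\vartheta/\sqrt M,1]$, and let $\theta$ be the least element of $\Theta$ with $\theta\ge\theta_*$. Lemma~\ref{lem:rho}(b) gives $\ell\le C\rho(\vartheta)$. Either $\theta-\theta_*\le h$ or $\theta=\theta_{\min}$. In the second case $\vartheta\le C\rho(0)$, so $\theta\le C\rho(\vartheta)$ by Lemma~\ref{lem:rho}(c). In both cases $\theta-\theta_*\le C\rho(\vartheta)$. Since $m^0=l_2(\theta_*^2+\theta^2)$,
\[
g_\theta(m^0)=l_1l_2+\frac{l_2^2(\theta^2-\theta_*^2)^2}{4\theta^2}\le l_1l_2+M^2(\theta-\theta_*)^2 .
\]
Finally, $m^0\le2M\theta^2$ and $\ell\le\theta$, so the slope of $g_\theta$ on $[m^0,m^0+C_1\ell^2]$ is at most $C_2$. This proves~\eqref{eq:goal}.

\emph{Functions of class $C^2$.} Fix $\epsilon>0$, and let $Q_x$ be the quadratic Taylor polynomial of $\phi$ in normal coordinates at $x$. For small $h$, uniformly in $x$, the function $\phi$ lies between $Q_x\pm\epsilon\abs y^2$ on the stencil. By Lemma~\ref{lem:mono}, $F^h[\phi](x)$ lies between the values of the scheme at these two polynomials. The estimate just proved is local, so it applies to them with a uniform constant. Thus $\err^h(\phi)\le C(\epsilon+h)$.
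\end{proof}

\begin{remark}
The scheme has the two properties that~\cite{HT1} requires of $F^h$, here for the operator with the gradient cutoff: monotonicity, and consistency on $C^2$ functions. It is not necessary to compute $\rho$ exactly. The proofs work for any non-increasing upper bound on $\rho$ with properties (a)--(c) of Lemma~\ref{lem:rho}, such as $\min\{\sqrt h,h/\theta\}$, and they give the error in terms of that bound.
\end{remark}

\section{Optimal Point Clouds}

Define the best worst-case truncation error on a cloud by
\[
\tau_*(\G^h,\theta)=\inf_{F^h\text{ monotone}}\ \sup\bigl\{\err^h(\phi):\ \phi\in\B,\ W[\phi]\ge\theta^2I\bigr\}.
\]
After decreasing $h_0$ if necessary, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{eq:char}
c_0\,\rho(\theta)^2\le\tau_*(\G^h,\theta)\le C\rho(\theta)^2,\qquad h\le h_0,\quad0\le\theta\le\theta_0 .
\end{equation}
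What remains is geometry. We write $\asymp$ for equality up to constant factors.

\subsection{Standard clouds}
Call a family of clouds \emph{structured} if $h\le CN^{-1/2}$ and there is a fixed smooth embedding $X:[0,1]^2\to\Sf$ such that the nodes in its range lie on the images of at most $C\sqrt N$ parallel lines. This includes the usual latitude-longitude, cubed-sphere and radially projected icosahedral grids.

\begin{theorem}[Structured and random clouds]\label{thm:standard}
Assume Hypothesis~\ref{hyp}.
\begin{enumerate}
\item[(a)] For a structured family, large $N$ and $0\le\theta\le\theta_0$, we have $\tau_*(\G^h,\theta)\asymp\min\{N^{-1/2},N^{-1}\theta^{-2}\}$, with constants depending on the family.
\item[(b)] For $N$ independent uniformly distributed nodes, $\tau_*(\G^h,0)\asymp(\log N/N)^{2/3}$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bound follows from~\eqref{eq:char} and Lemma~\ref{lem:rho}(a). Some point of $[1/4,3/4]^2$ is at distance at least $c_0N^{-1/2}$ from all the lines. Center an ellipse at its image, with major axis along the image of their direction. By Taylor's theorem, the coordinate transverse to the lines varies by at most $C(r\omega+r^2)\le Cr\omega$ on the ellipse. So the ellipse is empty when $r\max\{r,\theta\}\le c_0N^{-1/2}$, which gives the lower bound.

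(b) For small $r$, an $(r,0)$-ellipse covers a fraction $a\in[r^3/8,r^3/4]$ of the sphere. Take a $c_0r^2$-net of $\bO(r^{-6})$ frames. Every $(2r,0)$-ellipse contains the $(r,0)$-ellipse of a frame in the net. Hence $\rho(0)>2r$ has probability at most $Cr^{-6}e^{-Nr^3/8}$. This tends to zero when $r^3=24\log N/N$.

Now let $r^3=\log N/N$ and choose $J\ge c_0r^{-2}$ disjoint $(r,0)$-ellipses. Each is empty with probability $(1-a)^N\ge N^{-1/2}$. These events are pairwise negatively correlated, because $1-2a\le(1-a)^2$. By Chebyshev's inequality, the probability that none is empty is at most $N^{1/2}/J$, which tends to zero.
\end{proof}

\subsection{Clouds on the edges of a mesh}
A thin ellipse can pass between the rows of a structured grid, but it must cross the edges of any mesh whose cells are shorter than it is. This suggests sampling only the edges. Point sets that are fine in one direction and coarse in the other were used by Bambah and Woods~\cite{BW} in their work on Danzer's problem.

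Divide each face of the cube $[-1,1]^3$ into $k\times k$ equal squares, and divide each side of each square into $n$ equal parts. Take all division points, including the corners, together with the centers of the squares. Let $\G_{k,n}$ be their radial projection onto $\Sf$. It has $12k^2n+2$ nodes.

\begin{lemma}[Resolution of edge clouds]\label{lem:edge}
If $k$ is large and $n\ge\min\{k,1/\theta\}$, then $\G_{k,n}$ has $\rho(\theta)\le4/k$. It also has a triangulation of diameter $\bO(1/k)$ whose angles are bounded away from $\pi$, uniformly in $k$ and $n$.
\end{lemma}

\begin{proof}
Radial projection from the cube does not increase lengths. The projected squares thus have diameter less than $3/k$, and each point of their edges is within $1/(kn)$ of a node.

Consider any $(r,\theta)$-ellipse with $r=4/k$, and note that $\omega\ge1/n$. The middle half of its major axis has length $r$, so it meets an edge at some point $\bar y$. Normal coordinates on a hemisphere expand distances by at most $\pi/2$. Some node therefore satisfies $\abs{y-\bar y}<2/(kn)\le r\omega/2$. For this node,
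\[
\bigl(y_1^2+y_2^2/\omega^2\bigr)^{1/2}\le r/2+\abs{y-\bar y}/\omega<r ,
\]
so the ellipse is not empty.

To triangulate, join the center of each square to the division points on its boundary. On the cube, the angle of a triangle at a division point lies in $[\pi/4,3\pi/4]$. The projection is a smooth immersion on each face, and it maps chords according to its differential up to a relative error $\bO(1/k)$. That angle therefore stays in $[\alpha,\pi-\alpha]$ for a fixed $\alpha>0$. It follows that all three angles are at most $\pi-\alpha$.
\end{proof}

We can now state the limit of what the framework permits.

\begin{theorem}[Optimal truncation error]\label{thm:main}
Assume Hypothesis~\ref{hyp}. For large $N$, uniformly in $0\le\theta\le\theta_0$,
\[
\inf\bigl\{\tau_*(\G^h,\theta):\ \#\G^h\le N,\ h\le h_0\bigr\}\asymp\min\Bigl\{N^{-2/3},\ \frac1{N\theta}\Bigr\}.
\]
This order is attained by the scheme~\eqref{eq:scheme} on a cloud $\G_{k,n}$.

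In particular, consider a monotone scheme on a cloud with $h\le h_0$ whose error is at most a small number $\tau$ on all $c$-convex members of $\B$. It must have at least $c_0\tau^{-3/2}$ nodes, and at least $c_0\tau^{-1/2}$ neighbors at every node. Both orders are attained together.
\end{theorem}

\begin{proof}
If $\rho(\theta)<r\le1$, then no $(r,\theta)$-ellipse is empty. Lemma~\ref{lem:rho}(d) therefore gives
\[
\rho(\theta)^2\max\{\rho(\theta),\theta\}\ge4/N .
\]
With~\eqref{eq:char}, this is the lower bound. For the upper bound, take
\[
k=\Bigl\lfloor\max\bigl\{(N/28)^{1/3},(N\theta/28)^{1/2}\bigr\}\Bigr\rfloor,\qquad n=\bigl\lceil\min\{k,1/\theta\}\bigr\rceil .
\]
Then $12k^2n+2\le28\min\{k^3,k^2/\theta\}\le N$. Lemma~\ref{lem:edge} gives $h\le\rho(\theta)\le4/k$, so $\tau_*\le Ck^{-2}$.

The bound on the number of nodes is the case $\theta=0$, and the bound on the number of neighbors is Theorem~\ref{thm:stencil}. The cloud $\G_{k,k}$ has $\bO(k^3)$ nodes, and on it the scheme~\eqref{eq:scheme} has error $\bO(k^{-2})$. Each stencil has radius $\bO(1/k)$, so it meets a bounded number of squares and contains $\bO(k)$ nodes.
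\end{proof}

\section{Conclusion}
On a fine point cloud, the best truncation error of a monotone approximation of~\eqref{eq:F} is determined up to constants by the largest empty ellipse of the appropriate shape. The value $N^{-1/4}$ used in~\cite{HT2} can be lowered to $N^{-1/2}$ on every cloud with $h\le CN^{-1/2}$. It can be lowered to $N^{-2/3}$ on clouds allowed by~\cite{HT1}, and no further on any cloud. The optimal clouds contain very thin triangles, which are admissible because that framework bounds only the largest angle.

We have not proved a rate of convergence for the discrete solutions, and our lower bounds do not exclude a solution error smaller than the truncation error. The constants in the scheme have not been optimized. We also do not know whether the order $N^{-2/3}$ can be reached by clouds whose nodes are separated by a fixed multiple of $N^{-1/2}$.

\appendix
\section{A degenerate potential}\label{app:base}

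\begin{proof}[Proof of Lemma~\ref{lem:base}]
We start in the plane. Let
\[
U_1(y)=1+\frac{y_2^2+\abs y^4}{100},\qquad U_2(y)=\frac{\abs y^2}2 .
\]
Choose a smooth convex function $\kappa$ with $\kappa(t)=\abs t$ for $\abs t\ge1/4$. On $\abs y\le3$, define the smoothed maximum
\[
U=\tfrac12\bigl(U_1+U_2+\kappa(U_1-U_2)\bigr).
\]
It equals $U_1$ for $\abs y\le1$ and $U_2$ for $5/2\le\abs y\le3$, and we extend it by $U_2$. Its Hessian dominates a convex combination of $D^2U_1\ge\abs y^2I/25$ and $D^2U_2=I$. Hence
\[
D^2U(y)\ge\frac{\abs y^2}{25}I\quad\text{for }\abs y\le3,\qquad D^2U(0)=\operatorname{diag}(0,1/50).
\]

In the normal coordinates of $(x,\nu)$, set $\Phi_0(y)=a_0\epsilon^2(U-U_2)(y/\epsilon)$. This function is supported in $\abs y\le3\epsilon$, and $\norm{\nabla\Phi_0}\le C\abs y$ with $C$ independent of $\epsilon$. The metric coefficients are $\delta_{ij}+\bO(\abs y^2)$ and the Christoffel symbols are $\bO(\abs y)$. By Hypothesis~\ref{hyp}(b),
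\[
W[\Phi_0]_{ij}=a_0\,(\partial_{ij}U)(y/\epsilon)+\bO(\abs y^2),\qquad\abs y\le3\epsilon,
\]
uniformly in $\epsilon$. The first matrix is at least $a_0\abs y^2I/(25\epsilon^2)$. Outside the support, $W[\Phi_0]=a_0I$. Thus (b) holds for a small fixed $\epsilon$. We also take $\epsilon$ small enough that $\norm{\nabla\Phi_0}^2\le\min\{1/4,\,a_0/(6\Lambda)\}$.

Let $\theta_1=\min\{1,\sqrt{a_0}/2\}$. For $\theta\le\theta_1$, put $t=2\theta^2/a_0\le1/2$ and $\Phi_\theta=(1-t)\Phi_0$. Then (a) holds. With $p=\nabla\Phi_0$,
\[
W[\Phi_\theta]-(1-t)W[\Phi_0]=A(\cdot,(1-t)p)-(1-t)A(\cdot,p)=2\theta^2I+E,
\]
where Hypothesis~\ref{hyp}(b) gives $\norm E\le3\Lambda t\norm p^2\le\theta^2$. At $x$ we have $p=0$ and so $E=0$. This proves (c).
\end{proof}

\end{document}
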